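# The Excess Risk of Factor Augmented Regression: Minimax Rates and the Return of the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the factor augmented sparse throughput (FAST) model of Fan and Gu, neural networks predict at the rate $n^{-2\gamma/(2\gamma+1)}+1/p$. The known lower bound $1/p$ is a Bayes risk, so it does not say how hard the best predictor $\mathbb E[y|x]$ is to learn. We answer this question for Gaussian idiosyncratic components, with unknown variances, loadings and factor law. For factor regression with $r$ factors, the minimax excess risk is, up to logarithms,
$$\min\Big\{\frac{p^{r/2}}n,\ n^{-\frac{2\gamma}{2\gamma+1}}+p^{-\beta}\Big\}+\min\Big\{\frac1p,\ \frac{p^{r/2-1}}N\Big\}.$$
Here $\beta$ and $\gamma$ are the smoothness and the dimension-adjusted smoothness of a hierarchical composition model, and $N$ counts labelled and unlabelled observations together. The rate can rise and fall twice as $p$ grows. At the worst $p$, compositional structure gives no gain at all. For the full FAST model we find the rate above a threshold in $p$, and its maximum over $p$. With independent factors the term $1/p$ disappears, and the oracle rate is attainable for every $p$.

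## 1 Introduction

Large panels of covariates are often driven by a few latent factors. Fan and Gu (2024) showed that a neural network fed with estimated factors adapts to compositional structure, as it does in fixed dimension (Schmidt-Hieber, 2020; Kohler and Langer, 2021). Their benchmark is an oracle who sees the factors. We compare instead with the best predictor that uses only the covariates, and find that this adaptation can fail.

### 1.1 Factor augmented regression

The FAST model is
$$x=Bf+u\in\mathbb R^p,\qquad y=m^*(f,u_{\mathcal J})+\varepsilon .\tag{1.1}$$
The factor $f\in\mathbb R^r$ and the idiosyncratic component $u$ are unobserved, and $\mathcal J$ is an unknown set of $k$ indices. The case $k=0$ is factor regression. Let $\delta_n=n^{-2\gamma/(2\gamma+1)}$ be the oracle rate for learning $m^*$ when $(f,u_{\mathcal J})$ is observed. For pervasive factors, Fan and Gu prove that the minimax value of $\mathbb E|\hat m(x)-m^*(f,u_{\mathcal J})|^2$ is $\delta_n+1/p$, up to logarithms.

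### 1.2 The problem under study

Let $\eta(x)=\mathbb E[y|x]$. The loss above splits as
$$\mathbb E|\hat m(x)-m^*(f,u_{\mathcal J})|^2=\mathbb E|\hat m(x)-\eta(x)|^2+\mathbb E\,\mathrm{Var}\big(m^*(f,u_{\mathcal J})\,|\,x\big).$$
The lower bound $1/p$ of Fan and Gu concerns the second term, which neither the data nor the method can change. The first term is the *excess risk*: the amount by which the prediction error of $\hat m$ exceeds that of the best function of $x$. We ask for its minimax rate. In particular, is the oracle rate $\delta_n$ attainable once the Bayes risk is subtracted?

### 1.3 Contributions of the paper

For factor regression we prove the formula in the abstract. Take, for example, four factors, $N=n$ and $\beta=\gamma=2$, a class that includes twice differentiable additive functions. There are five regimes.

| Range of $p$ | Minimax excess risk | As $p$ grows |
|---|---|---|
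| up to $n^{1/4}$ | $p^2/n$ | rises |
| $n^{1/4}$ to $n^{1/3}$ | $p^{-2}$ | falls |
| $n^{1/3}$ to $n^{1/2}$ | $p/n$ | rises |
| $n^{1/2}$ to $n^{4/5}$ | $1/p$ | falls |
| $n^{4/5}$ to $n$ | $n^{-4/5}$ | constant |

At $p=n^{2/(2\beta+r)}$ the rate is $n^{-2\beta/(2\beta+r)}$, which is the rate for an unstructured function of $r$ variables. This lower bound holds even if $m^*$ is a *known function of a single factor*, the loadings are known, and polynomially many unlabelled observations are available.

The cause is dependence among the factors. Suppose that they form independent blocks of size at most $q$, and that $N=n$. In the full FAST model, we show that the oracle rate is attainable for all $p$ if and only if $q\le\min\{\beta/\gamma,\,2+1/\gamma\}$.

The optimal estimators average a ReLU network, or for small $p$ a table of values, over an estimated posterior law of the factors.

**Organization.** Section 2 gives the model, Section 3 the estimators and Section 4 the theorems. The supplemental material contains related work, discussion and all proofs.

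**Notations.** Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the fixed quantities $r,k,L,\mathcal P,\kappa$ below. Throughout, $p_0\le p\le n\le N$ for a large constant $p_0$. (For $p>n$ the two losses in Section 1.2 differ by only $O(1/n)$.) Put
$$s=p^{-1/2},\qquad \ell=\log N,\qquad K=\lceil\ell\rceil .$$
We write $a\lessapprox b$ if $a\le C\ell^Cb$, and $a\approx b$ if this holds in both directions. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\max}$ the largest absolute entry. For functions of $x$, $\|\cdot\|_\mu$ is the $L_2(\mu)$ norm, while $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure. The Hölder norm $\|g\|_{C^\beta}$ is taken on the whole space and includes the suprema of all derivatives of order less than $\beta$.

## 2 Model

### 2.1 The Gaussian factor model

Fix $r\ge1$, $k\ge0$ and $\kappa\ge6r$. Fix also a partition of the $r$ factors into blocks, and let $q$ be the size of the largest block. The choice $q=r$ will place no restriction on their dependence.

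**Definition 1.** A pair $(B,\Sigma)$ is *admissible* if $\|B\|_{\max}\le\kappa$, $\lambda_{\min}(B^\top B)\ge p/\kappa$, and $\Sigma$ is diagonal with entries in $[1/\kappa,\kappa]$. A triple $\theta=(B,\Sigma,G)$ is admissible if, in addition, $G$ is a law on $[-1,1]^r$ with independent blocks.

Under $\theta$, the vectors $f\sim G$ and $u\sim\mathcal N(0,\Sigma)$ are independent and $x=Bf+u$. With $\varphi_\Sigma$ the density of $u$, the density of $x$ is $\mu_\theta=\int\varphi_\Sigma(\cdot-Bf)\,G(df)$. The Hellinger distance is $\mathsf d(\theta,\theta')=\|\sqrt{\mu_\theta}-\sqrt{\mu_{\theta'}}\|_2$. In model (1.1),
$$\eta(x)=\mathbb E_\theta[g^*(f,x_{\mathcal J})\,|\,x],\qquad g^*(f,v)=m^*(f,v-B_{\mathcal J}f),\tag{2.1}$$
where $B_{\mathcal J}$ consists of the rows indexed by $\mathcal J$.

### 2.2 Compositions and ReLU neural networks

**Definition 2** (Kohler and Langer, 2021). Let $\mathcal P\subset[1,\infty)\times\mathbb N^+$ be finite. Level zero consists of the coordinate functions on $\mathbb R^{r+k}$. Level $i$ consists of the functions $g(h_1,\dots,h_t)$, where $(\beta',t)\in\mathcal P$, $\|g\|_{C^{\beta'}}\le\kappa$, and the $h_j$ belong to level $i-1$. The *hierarchical composition model* $\mathcal H$ is level $L\ge1$.

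Set
$$\beta=\min_{(\beta',t)\in\mathcal P}\beta',\qquad \gamma=\min_{(\beta',t)\in\mathcal P}\frac{\beta'}t=\frac{\beta^*}{d^*},$$
and assume that the minimizing pair $(\beta^*,d^*)$ has $d^*\le r$. Then $\beta/r\le\gamma\le\beta$.

By the chain rule, $\|m\|_{C^\beta}\lesssim1$ for $m\in\mathcal H$. Conversely, for $(\beta',t)\in\mathcal P$, the class $\mathcal H$ contains every function of at most $t$ coordinates with $C^{\beta'}$ norm at most $c$. To see this, take the outer components to be small multiples of their first argument on $[-\kappa,\kappa]$.

**Lemma 1.** There is a finite set $\mathcal G$ of constant-depth ReLU networks on $\mathbb R^{r+k}$, truncated at $\kappa$, with $\log|\mathcal G|\lessapprox n\delta_n$ and the following property. For every $m\in\mathcal H$ and square matrix $A$ with $\|A\|\le\ell$, some $g\in\mathcal G$ satisfies
$$\sup_{\|w\|_\infty\le\ell^2}|g(w)-m(Aw)|^2\lessapprox\delta_n .$$

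## 3 Methodology

We observe $n$ independent copies of $(x,y)$ and $N-n$ further independent copies of $x$. Let $\mathcal D_1$ and $\mathcal D_3$ be disjoint sets of $\lfloor n/3\rfloor$ labelled observations. Let $\mathcal D_2$ contain the remaining covariate vectors, of which there are at least $N/3$.

### 3.1 A diversified projection and a sieve for the factor law

Let $\hat S$ be the average of $xx^\top$ over $\mathcal D_1$. Choose $(\hat B,\hat\Sigma,\hat\Gamma)$ to minimize $\|B\Gamma B^\top+\Sigma-\hat S\|_{\max}$ over admissible pairs and symmetric matrices $I/\kappa\preceq\Gamma\preceq rI$. Put
$$V=\hat B(\hat B^\top\hat B)^{-1/2},\qquad \tilde f=sV^\top x .$$
Thus $\tilde f$ is the diversified projection (Fan and Liao, 2022) with weight matrix $\sqrt p\,V$.

For $N^{-1/2}\le h\le s$, let $S_h=2\lceil2/h\rceil^q(2K+1)^q$. Let $\Pi_h$ consist of the laws on $[-1,1]^r$ with independent blocks, such that each block has at most $S_h$ atoms, and their weights and coordinates are multiples of $N^{-q-4}$. Then $S_h\le N^q$ and
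$$\log|\Pi_h|\lessapprox h^{-q}.\tag{3.1}$$

### 3.2 Averaging a network over a pre-trained posterior

Let $\Theta$ be the product of $\Pi_s$ with a minimal $N^{-5}$-net of the admissible pairs in the norm $\|\cdot\|_{\max}$. Let $\hat\theta$ maximize the likelihood of $\mathcal D_2$ over $\Theta$.

Under any parameter $\theta$, put $\zeta=V^\top u$, and let $\bar\zeta$ be $\zeta$ with each coordinate truncated to $[-\ell,\ell]$. Define
$$\mathsf T_\theta^{\mathcal J}g(x)=\mathbb E_\theta\big[g(\tilde f-s\bar\zeta,\,x_{\mathcal J})\,\big|\,x\big].$$
This subtracts a posterior draw of the noise from the projection and averages the output of the network. The estimator $\hat m_{\rm pre}$ is the least squares fit on $\mathcal D_3$ over the functions $\mathsf T^{\mathcal J}_{\hat\theta}g$ with $g\in\mathcal G$ and $|\mathcal J|=k$.

### 3.3 Training the posterior on the labels

Put $p_*=n^{2/(2\beta+q)}$. For $p\le p_*$, let $h=p_*^{-1/2}\le s$. The estimator $\hat m_{\rm joint}$ is the least squares fit on $\mathcal D_3$ over the functions
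$$x\mapsto\mathbb E_{(\hat BR,\hat\Sigma,G)}[g(f,x_{\mathcal J})\,|\,x].\tag{3.2}$$
Here $G\in\Pi_h$, $g\in\mathcal G$, $|\mathcal J|=k$, and $R$ is an $r\times r$ matrix with entries in $[-n,n]\cap n^{-1}\mathbb Z$.

When $k=0$ and $q=r$ we also use a variant $\hat m_{\rm tab}$. It takes $h=s$ and lets $g$ be any table of values in $[-\kappa,\kappa]\cap n^{-1}\mathbb Z$ on the atoms of $G$.

## 4 Theory

**Condition 1** (Covariates). The true parameter $\theta$ is admissible, and $\Gamma=\mathbb E[ff^\top]\succeq I/\kappa$.

**Condition 2** (Response). In (1.1), $m^*\in\mathcal H$, $|\mathcal J|=k$, and $\mathbb E[e^{t\varepsilon}|f,u]\le e^{\kappa t^2/2}$ for all real $t$.

Write $\mu=\mu_\theta$. The minimax excess risk is
$$\mathfrak M=\inf_{\hat m}\ \sup\ \mathbb E\|\hat m-\eta\|_\mu^2,$$
where the supremum is over all models satisfying Conditions 1 and 2.

### 4.1 The posterior averaging estimators

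**Theorem 1** (Pre-trained posterior). Under Conditions 1 and 2,
$$\mathbb E\|\hat m_{\rm pre}-\eta\|_\mu^2\lessapprox\delta_n+p^{-\beta}+\min\Big\{\frac1p,\frac{p^{q/2-1}}N\Big\}.$$

The posterior of $f$ has width about $s$, so $\eta$ is a plug-in prediction plus two corrections. The first has size $s$ and depends on a few posterior moments. These vary over $p^{q/2}$ cells and can be learned without labels, which gives the last term. The second is a Taylor remainder of size $s^\beta$. It depends on features of $G$ too fine for the covariates to reveal. For small $p$, it pays to learn this remainder from the labels.

**Theorem 2** (Trained posterior). Under Conditions 1 and 2, if $p\le p_*$, then
$$\mathbb E\|\hat m_{\rm joint}-\eta\|_\mu^2\lessapprox\delta_n+n^{-2\beta/(2\beta+q)}.$$
If also $k=0$ and $q=r$, then $\mathbb E\|\hat m_{\rm tab}-\eta\|^2_\mu\lessapprox p^{r/2}/n$.

### 4.2 Minimax lower bound

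**Theorem 3.** We have
$$\mathfrak M\gtrsim\delta_n1\{p^{-\beta}\le\delta_n\}+\min\Big\{\frac{p^{q/2}}n,(p\ell^2)^{-\beta}\Big\}+\min\Big\{\frac1p,\frac{p^{q/2-1}}N\Big\}.$$
Each term remains a lower bound when $B$ and $\Sigma=I$ are known and the density of $f$ lies between $1/2$ and $3/2$ times the uniform density. Each of the last two remains so when, moreover, $m^*$ is a suitable known function of one factor.

### 4.3 Optimal rates

**Corollary 1.**

(i) For all $k$ and $q$, and for $p\ge p_*$,
$$\mathfrak M\approx\delta_n+p^{-\beta}+\min\{1/p,\ p^{q/2-1}/N\}.$$

(ii) If $k=0$, $q=r$ and $p\le p_*$, then $\mathfrak M\approx p^{r/2}/n$. Together with (i), this gives the formula in the abstract.

(iii) For all $k$ and $q$, and for large $n$,
$$\max_{p_0\le p\le n}\mathfrak M\approx\delta_n+n^{-2\beta/(2\beta+q)}+N^{-2/q}.$$

For $q=r$ the second term in (iii) dominates the first, so $\gamma$ drops out of the worst-case rate. For $q=1$ the first term dominates. For $N=n$, comparing exponents shows that the oracle rate is attainable for all $p$ exactly when $q\le\min\{\beta/\gamma,2+1/\gamma\}$.

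Improving on $1/p$ requires some model for $u$. Under the weak dependence condition of Fan and Gu alone, $1/p$ is a lower bound for the excess risk too.

**Proposition 1.** Replace the Gaussian assumption by the following: $u$ is centred and independent of $f$, $\|u\|_\infty\le\kappa$, and $\sum_{j\ne j'}|\mathbb Eu_ju_{j'}|\le\kappa p$. If $p\ge4\ell$, the minimax excess risk is at least $c/p$.

---

# Supplemental Material

## A Detailed Related Works

**Factor regression.** The term $1/p$ of Fan and Gu (2024) also appears in later bounds for kernel ridge regression (Bing, He and Wang, 2025) and for fine-tuning (Chai et al., 2026). The benchmark $\mathbb E[y|x]$ is classical for measurement error models (Carroll, Delaigle and Hall, 2009). So is averaging a regression function over the posterior of the true covariate (Carroll, Maca and Ruppert, 1999).

The closest question to ours is that of Dang, Patil and Rinaldo (2026). They obtain minimax excess risks under vanishing measurement error in a jointly Gaussian linear model. There $\eta$ is linear, and the effects of an unknown nonparametric factor law do not arise. Chakraborty and Dunson (2026) estimate the density of $x$ in a factor model, and also find several regimes in the ambient dimension.

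**Empirical Bayes.** For known $(B,\Sigma)$ and known linear $m^*$, our problem reduces by Tweedie's formula to score estimation at noise variance of order $1/p$. The term $p^{q/2-1}/N$ is the known rate for that problem (Zhang et al., 2024; Dou et al., 2024; see also Wibisono, Wu and Yang, 2024).

Kang, Polyanskiy and Teh (2026) estimate the posterior mean of a known function in one dimension, at fixed noise and without labels. They find nearly parametric regret for polynomials and logarithmic regret for Hölder functions. Our split into a Taylor polynomial and a remainder reflects the same dichotomy. What is new here is the cost of learning that remainder from labels, the resulting loss of adaptation, and matching upper bounds when $m^*$, $\mathcal J$, $B$, $\Sigma$ and $G$ are all unknown.

**Techniques.** Lemma 5 is a regret–Hellinger inequality in the tradition of Jiang and Zhang (2009) and Saha and Guntuboyina (2020). Chen and Wu (2026) prove such inequalities by polynomial approximation. Our proof applies Markov's inequality to the posterior moment generating function, which gives constants free of $p$ and allows unknown variances.

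Lemma 4 uses the moment matching of Ghosal and van der Vaart (2001). Lemma 3 quantifies the identification argument of Anderson and Rubin (1956). Step 5 in the proof of Theorem 3 uses the moment method for lower bounds, as in Cai and Low (2011).

## B More Discussions

**Why a projection alone is not enough.** Let $r=1$, let $B$ be the vector of ones, let $f$ be uniform and $m^*=cf$. Let half the variances be $1$ and half be $2$. The projection with weights $B$ has noise variance $3/(2p)$, whereas the sufficient statistic has noise variance $4/(3p)$. Both posteriors are truncated normal laws, whose expected variances are asymptotic to these values. Every function of the projection therefore has excess risk at least $(c^2/6+o(1))/p$. By Corollary 1, the rate $\delta_n$ is attainable here.

**Limitations.** For $p<p_*$, the rate at an individual $p$ is determined only when $k=0$ and $q=r$. Logarithmic factors are not optimized. The estimators use the model constants and the block partition, and they are defined by exhaustive search; we make no computational claim. The least favourable factor densities oscillate at a scale that depends on $p$, so smoothness assumptions on $G$ may give faster rates.

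## C Proofs of the Upper Bounds

### C.1 Technical lemmas

**Lemma 2** (Finite classes).

(a) Let $\mathcal F$ be a finite class of functions bounded by $\kappa$, chosen independently of $\mathcal D_3$. Given $\mathcal F$, the least squares fit satisfies
$$\mathbb E\|\hat m-\eta\|_\mu^2\lesssim\min_{m\in\mathcal F}\|m-\eta\|_\mu^2+\log(2|\mathcal F|)/n.$$

(b) If some $\theta_0\in\Theta$ has $\|\mu_{\theta_0}-\mu\|_1\le2N^{-3}$, then $\mathbb E\,\mathsf d^2(\hat\theta,\theta)\lesssim\log(2|\Theta|)/N$.

**Lemma 3** (Loadings and variances).

(a) There is an event $\mathcal E$, determined by $\mathcal D_1$ and of probability at least $1-1/n$, on which
$$\|\hat BR-B\|_{\max}+\|\hat\Sigma-\Sigma\|_{\max}\lesssim\sqrt{\log n/n}$$
for some $R$ with $\|R\|\lesssim1$. On $\mathcal E$, the matrix $H=sV^\top B$ satisfies $\|H\|+\|H^{-1}\|\lesssim1$.

(b) Any admissible $\theta,\theta'$ satisfy $\|\Sigma-\Sigma'\|\lesssim\mathsf d(\theta,\theta')$.

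In Lemmas 4 and 6, $g$ is a function with $\|g\|_{C^\beta}\lesssim1$, and $\eta_\theta(x)=\mathbb E_\theta[g(f,x_{\mathcal J})|x]$.

**Lemma 4** (Sieve). Let $\theta=(B,\Sigma,G)$ be admissible and $N^{-1/2}\le h\le s$. There is $G'\in\Pi_h$ such that $\theta'=(B,\Sigma,G')$ satisfies
$$\|\mu_\theta-\mu_{\theta'}\|_1\le N^{-3},\qquad\|\eta_\theta-\eta_{\theta'}\|^2_{\mu_\theta}\lesssim h^{2\beta}+N^{-3}.$$
If $k=0$ and $q=r$, the term $h^{2\beta}$ can be omitted.

**Lemma 5** (Posterior moments). Let $\theta,\theta'$ be admissible, let $V$ have $r$ orthonormal columns, and let $\alpha$ be a multi-index with $|\alpha|<\beta$. Then
$$\big\|\mathbb E_\theta[\bar\zeta^\alpha|x]-\mathbb E_{\theta'}[\bar\zeta^\alpha|x]\big\|_{\mu_\theta}\lesssim\ell^{3|\alpha|}\{\mathsf d(\theta,\theta')+1/N\}.$$

**Lemma 6** (Perturbed loadings). Let $\theta=(B,\Sigma,G)$ be admissible and $\theta'=(B',\Sigma',G)$, with $\Sigma'$ diagonal. If $\|B-B'\|_{\max}+\|\Sigma-\Sigma'\|_{\max}\le\epsilon\le s$, then $\|\eta_\theta-\eta_{\theta'}\|_{\mu_\theta}\lesssim\epsilon$.

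### C.2 Proof of Theorem 1

All predictors are bounded, so $\mathcal E^c$ contributes $O(1/n)$. Condition on $\mathcal D_1$ and work on $\mathcal E$. Write $\mathsf T_\theta$ for $\mathsf T_\theta^{\mathcal J}$ with the true set $\mathcal J$.

**Step 1. Represent the Bayes predictor.** Put $\bar g(w,v)=g^*(H^{-1}w,v)$. This is $m^*$ composed with a linear map of bounded norm, so $\|\bar g\|_{C^\beta}\lesssim1$. Under the true parameter, $\tilde f-s\zeta=Hf$. By (2.1) and Jensen's inequality,
$$\|\eta-\mathsf T_\theta\bar g\|_\mu^2\le4\kappa^2\,\mathbb P(\zeta\ne\bar\zeta)\le1/N.$$

**Step 2. Change the posterior.** For every $x$ and $\bar\zeta$,
$$\bar g(\tilde f-s\bar\zeta,x_{\mathcal J})=\sum_{|\alpha|<\beta}\frac{\partial_w^\alpha\bar g(\tilde f,x_{\mathcal J})}{\alpha!}(-s\bar\zeta)^\alpha+O\big((s\ell)^\beta\big).$$
The coefficients are bounded functions of $x$. Take conditional expectations under $\theta$ and under $\hat\theta$, and subtract. The term $\alpha=0$ cancels, and every other term carries a factor $s$. Lemma 5 gives
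$$\|\mathsf T_\theta\bar g-\mathsf T_{\hat\theta}\bar g\|_\mu^2\lessapprox p^{-1}\mathsf d^2(\hat\theta,\theta)+p^{-\beta}+N^{-2}.$$

**Step 3. Bound the Hellinger error.** Apply Lemma 4 with $h=s$, and move $(B,\Sigma)$ to the net. The second change moves the density by $O(\sqrt pN^{-5})$ in $L_1$, so Lemma 2(b) applies. By (3.1), $\log|\Theta|\lessapprox p+p^{q/2}$. Since also $\mathsf d^2\le2$,
$$p^{-1}\,\mathbb E\,\mathsf d^2(\hat\theta,\theta)\lessapprox1/N+\min\{1/p,\ p^{q/2-1}/N\}.$$

**Step 4. Conclusion of the proof.** Let $g\in\mathcal G$ approximate $\bar g$ as in Lemma 1. Outside a set of $\mu$-probability at most $1/N$, both $\|\tilde f\|_\infty$ and $\|x_{\mathcal J}\|_\infty$ are at most $\ell$. For such $x$, the argument of $g$ lies in $[-\ell^2,\ell^2]^{r+k}$ whatever the value of $\bar\zeta$. Hence $\|\mathsf T_{\hat\theta}g-\mathsf T_{\hat\theta}\bar g\|_\mu^2\lessapprox\delta_n$.

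The class searched has log-cardinality at most $\log|\mathcal G|+k\log p\lessapprox n\delta_n$. Lemma 2(a) and Steps 1–3 complete the proof. ∎

### C.3 Proof of Theorem 2

Work again on $\mathcal E$. Lemma 4 with $g=g^*$ gives $\theta'=(B,\Sigma,G')$. Round the matrix $R$ of Lemma 3 to the grid, and put $\theta''=(\hat BR,\hat\Sigma,G')$.

Since $p\le p_*\le n^{2/3}$, Lemma 6 applies to $\theta'$ and $\theta''$ with $\epsilon=C\sqrt{\log n/n}\le s$. Replacing $\mu_{\theta'}$ by $\mu$ changes the squared norm of a bounded function by $O(N^{-3})$. Therefore
$$\|\eta-\eta_{\theta''}\|_\mu^2\lesssim h^{2\beta}+\log n/n.\tag{C.1}$$
Replacing $g^*$ by a network costs $\lessapprox\delta_n$, as in Step 4 above. The class (3.2) has log-cardinality $\lessapprox h^{-q}+n\delta_n$. Lemma 2(a) now gives the first claim, because $h^{2\beta}=h^{-q}/n=n^{-2\beta/(2\beta+q)}$.

If $k=0$, $q=r$ and $h=s$, then (C.1) holds without $h^{2\beta}$. Rounding the values of $g^*$ at the atoms of $G'$ changes $\eta_{\theta''}$ by at most $1/n$. The class has log-cardinality $\lessapprox s^{-r}=p^{r/2}$, which gives the second claim. ∎

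### C.4 Proofs of the technical lemmas

**Proof of Lemma 1.** We use the approximation theorem of Fan and Gu (2024, Section 4.2). It gives the following for a $t$-variate function of $C^{\beta'}$ norm at most one and any integer $D\ge2$. Some ReLU network of depth $C$, width $CD$ and weights bounded by $CD^C$ has uniform error at most $CD^{-2\beta'/t}$ on $[0,1]^t$.

Take $D=\lceil n^{1/(4\gamma+2)}\rceil$. When $\|w\|_\infty\le\ell^2$, the arguments of all components of $m(Aw)$ lie in $[-\ell^4,\ell^4]$. After rescaling, each component is approximated there within $C\ell^CD^{-2\gamma}\le C\ell^C\sqrt{\delta_n}$. Truncate each approximant at $\kappa$, compose them, and absorb $A$ into the first layer. There are boundedly many components and they are Lipschitz, so the total error has the same order.

The resulting network has constant depth, $O(D^2)=O(n\delta_n)$ parameters, and weights at most $N^C$. Rounding the weights to multiples of $N^{-C'}$, with $C'$ large, changes its output on the box by at most $1/N$. Let $\mathcal G$ contain all such rounded networks. ∎

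**Proof of Lemma 2.** (a) Given $x$, the variable $y-\eta(x)$ is centred and sub-Gaussian. So $Z_m=(y-m)^2-(y-\eta)^2$ has mean $\|m-\eta\|_\mu^2$, and $\mathbb E|Z_m|^j\le j!\,C^j\|m-\eta\|^2_\mu$ for $j\ge2$. Apply Bernstein's inequality and a union bound. With probability at least $1-e^{-t}$, the empirical mean of every $Z_m$ differs from its expectation by at most $\frac12\|m-\eta\|_\mu^2+C\{\log(2|\mathcal F|)+t\}/n$. Compare $\hat m$ with the best $m$, and integrate over $t$.

(b) Suppose first that the data come from $\theta_0$. Apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $\theta'$ reaches that of $\theta_0$ with probability at most $\exp\{-|\mathcal D_2|\,\mathsf d^2(\theta',\theta_0)/2\}$. A union bound gives $\mathbb E\,\mathsf d^2(\hat\theta,\theta_0)\lesssim\log(2|\Theta|)/N$. The true law of $\mathcal D_2$ is within $2N^{-2}$ of this one in $L_1$, and $\mathsf d^2(\theta_0,\theta)\le2N^{-3}$. ∎

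**Proof of Lemma 3.** Fix two admissible pairs and an index $j$. Assign every other index to a set $I$ or $I'$ by independent fair coins. Then
$$\mathbb E\Big\|B_I^\top B_I-\tfrac12\sum_{i\ne j}B_i^\top B_i\Big\|_F^2\lesssim p,$$
and likewise for $B'$ and $I'$. So for some assignment, both $B_I^\top B_I$ and $B_{I'}'^\top B'_{I'}$ have smallest eigenvalue at least $p/(4\kappa)$.

Define $a\in\mathbb R^p$ by $a_j=1$, $a_I=-B_I(B_I^\top B_I)^{-1}B_j^\top$, and zero elsewhere. Define $a'$ in the same way from $B'$ and $I'$. Both vectors have bounded $\ell_1$ norm, their supports meet only at $j$, and $a^\top B=a'^\top B'=0$. Thus, for all $\Gamma$ and $\Gamma'$,
$$a^\top(B\Gamma B^\top+\Sigma)a'=\Sigma_{jj},\qquad a^\top(B'\Gamma'B'^\top+\Sigma')a'=\Sigma'_{jj}.\tag{C.2}$$

For (b), put $T=(a^\top x)(a'^\top x)$. Its second moment is bounded under both laws. By (C.2) and Cauchy–Schwarz,
$$|\Sigma_{jj}-\Sigma'_{jj}|=\Big|\int T(\mu_\theta-\mu_{\theta'})\Big|\lesssim\mathsf d(\theta,\theta').$$

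For (a), let $\epsilon=\sqrt{\log n/n}$. By Bernstein's inequality and $p\le n$, the event $\mathcal E=\{\|\hat S-\mathbb Exx^\top\|_{\max}\le C\epsilon\}$ has probability at least $1-1/n$. On $\mathcal E$, the fitted and true second moment matrices differ entrywise by $O(\epsilon)$. Then (C.2) gives $\|\hat\Sigma-\Sigma\|_{\max}\lesssim\epsilon$, and so $\|B\Gamma B^\top-\hat B\hat\Gamma\hat B^\top\|_{\max}\lesssim\epsilon$.

Multiply this difference on the right by $U=B(B^\top B)^{-1}\Gamma^{-1}$, whose entries are $O(1/p)$. This gives $\|B-\hat BR\|_{\max}\lesssim\epsilon$ with $R=\hat\Gamma\hat B^\top U$, which is bounded. Finally,
$$\|p^{-1}B^\top B-H^\top H\|=p^{-1}\|(I-VV^\top)B\|^2\le p^{-1}\|B-\hat BR\|^2\lesssim\epsilon^2,$$
which proves the claim about $H$. ∎

**Proof of Lemma 4.**

*Step 1. Two inequalities.* Let $\nu$ be a signed measure on a cube of side at most $h$ that annihilates polynomials of degree at most $K$. Let $|\nu|$ be its total variation. Fix $f_0$ in the cube and put $\xi(f)=\Sigma^{-1/2}B(f-f_0)$, so that $\|\xi(f)\|_2\le C$. Cauchy–Schwarz against $\varphi_\Sigma(\cdot-Bf_0)$ gives
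$$\Big\|\int\varphi_\Sigma(\cdot-Bf)\nu(df)\Big\|_1^2\le\iint e^{\xi(f)^\top\xi(f')}\nu(df)\nu(df')\le|\nu|^2\sum_{i>K}\frac{C^{2i}}{i!}\le N^{-8}|\nu|^2.\tag{C.3}$$
Next, for bounded $F(f,x)$ write $A_\theta F=\mu_\theta\,\mathbb E_\theta[F|x]=\int F(f,x)\varphi_\Sigma(x-Bf)G(df)$. The triangle inequality gives
$$\int\big|\mathbb E_\theta[F|x]-\mathbb E_{\theta'}[F|x]\big|\,\mu_\theta\le\|A_\theta F-A_{\theta'}F\|_1+\|F\|_\infty\|\mu_\theta-\mu_{\theta'}\|_1.\tag{C.4}$$

*Step 2. Match moments.* Cut each axis into $\lceil2/h\rceil$ equal intervals. By the theorem of Richter (1957), the integrals of any $j$ integrable functions under a finite positive measure are matched by a positive measure with at most $j$ atoms. Apply this on each cell of each block, to the monomials of degree at most $2K$ in each coordinate. The product $G'$ of the resulting block laws has the same moments as $G$, up to degree $2K$, on every cell of $[-1,1]^r$. Summing (C.3) over cells gives $\|\mu_\theta-\mu_{\theta'}\|_1\le2N^{-4}$.

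On each cell, let $F=\sum_{|\alpha|<\beta}c_\alpha(x_{\mathcal J})(f-f_0)^\alpha$ be the Taylor polynomial of $g(\cdot,x_{\mathcal J})$. The coefficients are bounded and $|F-g|\lesssim h^\beta$. Apply (C.3) to $(f-f_0)^\alpha(G-G')$ on each cell. This gives $\|A_\theta F-A_{\theta'}F\|_1\lesssim N^{-4}$. By (C.4) and boundedness, $\|\eta_\theta-\eta_{\theta'}\|_{\mu_\theta}^2\lesssim h^{2\beta}+N^{-4}$.

If $k=0$ and $q=r$, match also the products of $g$ with the monomials. Then (C.3) applies directly to $g\cdot(G-G')$, and there is no Taylor error. In both cases each block has at most $S_h$ atoms.

*Step 3. Round.* Rounding the weights, while keeping their sum equal to one, changes $G'$ by $O(S_hN^{-q-4})=O(N^{-4})$ in total variation. Rounding an atom moves its Gaussian component by $O(\sqrt pN^{-q-4})$ in $L_1$, and moves $g$ by $O(N^{-q-4})$. So $\mu_{\theta'}$ and $A_{\theta'}g$ change by $O(N^{-4})$ in $L_1$. Another use of (C.4) completes the proof. ∎

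**Proof of Lemma 5.** Put $\epsilon=\mathsf d(\theta,\theta')+1/N$. For $t\in[-1,1]^r$ let
$$\Phi_\theta(t,x)=\mathbb E_\theta[e^{t^\top\bar\zeta/\ell}\,|\,x]\in[e^{-r},e^r].$$

*Step 1. Tilting the noise shifts the density.* Fix $t$ and let $v=Vt/\ell$. Completing the square gives
$$\tilde\mu_\theta(x):=\mu_\theta(x)\,\mathbb E_\theta[e^{v^\top u}|x]=e^{v^\top\Sigma v/2}\mu_\theta(x-\Sigma v).$$
By the Gaussian tail of $\zeta$, we have $\|\Phi_\theta\mu_\theta-\tilde\mu_\theta\|_1\le N^{-2}$. The square roots of these two functions are therefore within $1/N$ in $L_2$. The same holds for $\theta'$.

Hellinger distance is invariant under a common shift. By data processing, shifting $\mu_{\theta'}$ by a vector $w$ moves it by at most $C\|w\|_2$ in Hellinger distance. With Lemma 3(b), this yields
$$\|\sqrt{\tilde\mu_\theta}-\sqrt{\tilde\mu_{\theta'}}\|_2\lesssim\mathsf d(\theta,\theta')+\|\Sigma-\Sigma'\|\lesssim\epsilon .$$
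Now use the identity
$$(\sqrt{\Phi_\theta}-\sqrt{\Phi_{\theta'}})\sqrt{\mu_\theta}=\big(\sqrt{\Phi_\theta\mu_\theta}-\sqrt{\Phi_{\theta'}\mu_{\theta'}}\big)+\sqrt{\Phi_{\theta'}}\big(\sqrt{\mu_{\theta'}}-\sqrt{\mu_\theta}\big).$$
Since $\Phi_\theta$ and $\Phi_{\theta'}$ are bounded, it gives $\sup_t\|\Phi_\theta(t,\cdot)-\Phi_{\theta'}(t,\cdot)\|_{\mu_\theta}\lesssim\epsilon$.

*Step 2. Extract the moments.* Let $\Delta_\alpha(x)$ be the difference of the posterior moments of order $\alpha$, and put
$$P(t)=\sum_{|\alpha|\le K}\frac{t^\alpha\Delta_\alpha}{\alpha!\,\ell^{|\alpha|}}.$$
This differs from $\Phi_\theta-\Phi_{\theta'}$ by at most $2e^rr^{K+1}/(K+1)!\le1/N$, so $\sup_t\|P(t)\|_{\mu_\theta}\lesssim\epsilon$.

Markov's inequality for polynomials states that $\|Q'\|_\infty\le K^2\|Q\|_\infty$ on $[-1,1]$ when $Q$ has degree at most $K$. Apply it $|\alpha|$ times to $t\mapsto\langle P(t),e\rangle$, for any unit vector $e\in L_2(\mu_\theta)$. We get
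$$\ell^{-|\alpha|}\|\Delta_\alpha\|_{\mu_\theta}=\|\partial^\alpha P(0)\|_{\mu_\theta}\lesssim K^{2|\alpha|}\epsilon.\qquad∎$$

**Proof of Lemma 6.** Let $\theta_t=(B_t,\Sigma_t,G)$, $0\le t\le1$, be the linear path from $\theta$ to $\theta'$. Along it, $\lambda_{\min}(B_t^\top B_t)\gtrsim p$, and the variances $v_j=(\Sigma_t)_{jj}$ are of order one. Differentiating the posterior mean gives
$$\partial_t\eta_{\theta_t}(x)=\mathrm{Cov}_{\theta_t}\big(g(f,x_{\mathcal J}),\,Y\,\big|\,x\big),\qquad Y=\sum_{j=1}^p\Big\{\frac{(\dot Bf)_ju_j}{v_j}+\frac{\dot v_j(u_j^2-v_j)}{2v_j^2}\Big\}.$$
Given $f$, the score $Y$ is a sum of independent centred terms of $L_8$ norm $O(\epsilon)$. By Rosenthal's inequality, its $L_8$ norm is $O(\sqrt p\,\epsilon)$.

Let $B_t^+$ be the pseudo-inverse. Since $g$ is Lipschitz, $|g(f,x_{\mathcal J})-g(B_t^+x,x_{\mathcal J})|\lesssim\|B_t^+u\|_2$, which has $L_8$ norm $O(s)$. Subtracting a function of $x$ leaves the conditional covariance unchanged. By Hölder's inequality, $\partial_t\eta_{\theta_t}$ thus has $L_4(\mu_{\theta_t})$ norm $O(\epsilon)$.

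Finally, data processing bounds the $\chi^2$ divergence of the laws of $x$ by that of the laws of $(f,x)$. Hence $\int\mu_\theta^2/\mu_{\theta_t}\le(1+C\epsilon^2)^p\lesssim1$. Cauchy–Schwarz gives $\|\partial_t\eta_{\theta_t}\|_{\mu_\theta}\lesssim\epsilon$. Integrate over $t$. ∎

## D Proofs of the Lower Bounds

Throughout, $\varepsilon\sim\mathcal N(0,1)$ and $m^*$ depends only on $f$. The columns of $B$ have disjoint supports among the first $p/2$ rows. Each has $\lfloor p/(2r)\rfloor$ equal nonzero entries, scaled so that $B^\top B=pI$. Then $\|B\|_{\max}\le2\sqrt r\le\kappa$. Put $z=B^\top x/p$.

### D.1 Proof of Theorem 3

**Step 1. Reduction to testing.** Take $\Sigma=I$. Then $z\,|\,f\sim\mathcal N(f,s^2I)$, while $x-Bz$ has a fixed law and is independent of $(f,z,y)$. So Bayes predictors and divergences may be computed from $z$.

The subscript $0$ refers to the uniform factor law. Under it, the posterior of $f$ is $\mathcal N(z,s^2I)$ conditioned on the cube. Every factor density below lies between $1/2$ and $3/2$ times the uniform one. Hence $\mathbb E[ff^\top]\succeq I/6$, and the density of $x$ is at least $\mu_0/2$.

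We construct models indexed by $\omega\in\{\pm1\}^M$, with $M\ge32$, and a reference model. Let $\eta_\omega,\eta_0$ be their Bayes predictors and $P_\omega,P_0$ the laws of all the data. Suppose that there are disjoint sets $Z_1,\dots,Z_M$, each of $\mu_0$-probability $\gtrsim1/M$, such that
$$\omega_j(\eta_\omega-\eta_0)\gtrsim\Delta\ \text{ on }Z_j,\qquad\mathrm{KL}(P_\omega\|P_0)\le M/50\tag{D.1}$$
for all $j$ and $\omega$. The Varshamov–Gilbert bound gives at least $2^{M/8}$ sign vectors at mutual Hamming distance at least $M/8$. Their Bayes predictors are separated by $c\Delta$ in $L_2(\mu_0)$. Fano's inequality (Tsybakov, 2009, Chapter 2) then yields $\mathfrak M\gtrsim\Delta^2$.

Each construction cuts the cube of the first $d$ factors into $M=\rho^{-d}$ cells of half-width $\rho$, where $1/\rho$ is an integer. Let $c_j$ be the centres. On cell $j$ put $t=(f_{1:d}-c_j)/\rho\in[-1,1]^d$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-3/4,3/4]$. Below, $\Lambda_0$ is a large constant, chosen before $p_0$.

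**Step 2. The first term.** Let $h_*=n^{-1/(2\beta^*+d^*)}$, so that $\delta_n=h_*^{2\beta^*}$. If $p^{-\beta}\le\delta_n$, then $s\le h_*$, because $\beta\le\beta^*$. Take $d=d^*$, $\rho\in[\Lambda_0h_*,2\Lambda_0h_*]$, uniform factors, and
$$m_\omega=\Delta\,\omega_j\prod_{i\le d}\chi(t_i)\ \text{ on cell }j,\qquad\Delta=ch_*^{\beta^*}.$$
These functions lie in $\mathcal H$ for small $c$. The reference model has $m^*=0$.

Let $Z_j=\{\|z_{1:d}-c_j\|_\infty\le\rho/4\}$. On $Z_j$, the posterior gives mass at least $3/4$ to the part of cell $j$ where $\|t\|_\infty\le1/2$. So $\omega_j\eta_\omega\ge\Delta/2$ there. By data processing, $\mathrm{KL}(P_\omega\|P_0)\le n\Delta^2/2=c^2h_*^{-d}/2$, which is at most $M/50$ for small $c$. Hence $\mathfrak M\gtrsim\delta_n$.

**Step 3. Perturb the factor law.** Relabel the factors so that the first $q$ form a block. Take $d=q$ and $\rho=\Lambda s$ with $\Lambda\in[\Lambda_0,2\Lambda_0]$. Then $M\asymp p^{q/2}$. Let $Z_j=\{\|z_{1:q}-c_j\|_\infty\le s\}$.

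Let $b:[-1,1]\to[-1,1]$ have integral zero, and let $0<a\le1/2$. Give $f$ the density $2^{-r}(1+\psi_\omega)$, where $\psi_\omega=a\,\omega_jb(t_1)$ on cell $j$. The blocks remain independent. All models, including the reference model, share one regression function $m$. Bayes' formula gives
$$\eta_\omega-\eta_0=\frac{\mathrm{Cov}_0(m,\psi_\omega|z)}{1+\mathbb E_0[\psi_\omega|z]},\tag{D.2}$$
and the denominator lies in $[1/2,3/2]$.

For $z\in Z_j$ put $w=(z_1-c_{j1})/s\in[-1,1]$. The posterior of $(f-z)_{1:q}/s$ is standard normal, conditioned on a box that contains $[1-\Lambda,\Lambda-1]^q$. On this smaller box, $f$ lies in cell $j$.

**Step 4. The third term.** Take $m=cf_1$ on the cube and $b=\mathrm{sign}$. Let $\xi$ be standard normal with density $\phi$. As $\Lambda_0\to\infty$, uniformly in $\omega$ and $z\in Z_j$,
$$\frac{\omega_j\,\mathrm{Cov}_0(m,\psi_\omega|z)}{csa}=\mathbb E[\xi\,\mathrm{sign}(\xi+w)]+o(1)=2\phi(w)+o(1).$$
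By (D.2), the first part of (D.1) holds with $\Delta=sa$. Each observation is a randomization of $f$ that does not depend on $\omega$. Hence $\mathrm{KL}(P_\omega\|P_0)\le N\,\mathbb E_0\psi_\omega^2\le Na^2$. Choosing $a^2=\min\{1/4,M/(50N)\}$ gives $\mathfrak M\gtrsim\min\{1/p,p^{q/2-1}/N\}$.

**Step 5. The second term.** Take
$$b(t)=\sin\big((K+1)\arccos t\big),\qquad m(f)=\epsilon\,\chi(t_1)b(t_1),\qquad\epsilon=c(\rho/K)^\beta .$$
Here $b=\sqrt{1-t^2}\,U_K$, where $U_K$ is the Chebyshev polynomial of the second kind. So $\int_{-1}^1b(t)t^i\,dt=0$ for $i<K$. Extended periodically in $f_1$, the function $m$ is smooth, and its $i$th derivative is $O(\epsilon(K/\rho)^i)$. Thus $\|m\|_{C^\beta}\lesssim\epsilon(K/\rho)^\beta$, and $m\in\mathcal H$ for small $c$.

*Separation.* Let $z\in Z_j$. Conditioning the posterior on cell $j$ changes $\mathrm{Cov}_0(m,\psi_\omega|z)/(a\epsilon)$ by at most $1/10$ if $\Lambda_0$ is large, whatever $K$ is. After this conditioning, $t_1$ has density proportional to $e^{-(\Lambda t-w)^2/2}$ on $[-1,1]$, and $\mathbb E\chi(t_1)\ge0.9$.

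For fixed $\Lambda_0$, these densities form a compact family in $L_1$. Substitute $t=\cos\vartheta$ and apply the Riemann–Lebesgue lemma. As $K\to\infty$, we get $\mathbb Eb\to0$ and $\mathbb E[\chi b^2]-\frac12\mathbb E\chi\to0$, uniformly over the family. Hence $\omega_j\mathrm{Cov}_0(m,\psi_\omega|z)\ge a\epsilon/4$ for $N\ge p_0$. The first part of (D.1) holds with $\Delta=a\epsilon$.

*Information in the covariates.* The $\chi^2$ divergence for one unlabelled observation is $\tau=\mathbb E_0(\mathbb E_0[\psi_\omega|z])^2$. By Jensen's inequality, it can only increase if we also condition on the cell. Given cell $j$, the variable $t_1$ is uniform, and $z$ informs on it only through $w=(z_1-c_{j1})/s\sim\mathcal N(\Lambda t_1,1)$. With $t$ uniform on $[-1,1]$, put
$$A(w)=\mathbb E_t\big[b(t)e^{\Lambda tw-\Lambda^2t^2/2}\big],\qquad D(w)=\mathbb E_t\big[e^{\Lambda tw-\Lambda^2t^2/2}\big].$$
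Jensen's inequality gives $D\ge e^{-\Lambda^2/2}$. The vanishing moments of $b$ then give
$$\tau\le\int\frac{A^2}D\,\phi\le e^{\Lambda^2/2}\,\mathbb E_{t,t'}\big[b(t)b(t')e^{\Lambda^2tt'}\big]\le e^{\Lambda^2/2}\sum_{i\ge K}\frac{\Lambda^{2i}}{i!}\le N^{-2}.$$

*Information in the labels.* Put $Q=e^{ym(f)-m(f)^2/2}$. The likelihood ratio of a labelled observation $(z,y)$ is
$$1+\mathbb E_0[\psi_\omega Q|z]\big/\mathbb E_0[Q|z],$$
where the expectations are over $f$ with $y$ held fixed. Since $|m|\le\epsilon\le1$, we have $Q\ge e^{-|y|-1}$ and $|Q-1|\le\epsilon e^{2|y|+2}$. The ratio therefore differs from one by at most
$$e^{3|y|+3}\big(|\mathbb E_0[\psi_\omega|z]|+a\epsilon\big).$$
Under the reference model $\mathbb E_0[e^{6|y|}|z]\lesssim1$, so the $\chi^2$ divergence is $O(\tau+a^2\epsilon^2)$.

Altogether, $\mathrm{KL}(P_\omega\|P_0)\lesssim1/N+na^2\epsilon^2$. Choose $a$ so that $a^2\epsilon^2=\min\{\epsilon^2/4,c'M/n\}$ with $c'$ small. Then (D.1) holds, and $\mathfrak M\gtrsim\min\{(p\ell^2)^{-\beta},p^{q/2}/n\}$. ∎

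### D.2 Proof of Corollary 1

The inequality $p\ge p_*$ is equivalent to $p^{q/2}/n\ge p^{-\beta}$. In that range, the first two terms of Theorem 3 sum to at least $c\ell^{-2\beta}(\delta_n+p^{-\beta})$. With Theorem 1 this proves (i).

For $p\le p_*$, the second term is at least $\ell^{-2\beta}p^{q/2}/n$. With Theorem 2 this proves (ii). The formula in the abstract agrees with both cases, because $\gamma\ge\beta/r$ implies $\delta_n\le p_*^{r/2}/n$ when $q=r$.

For (iii), the upper bound follows from Theorems 1 and 2 and the inequality $\min\{1/p,p^{q/2-1}/N\}\le N^{-2/q}+1/N$. For the lower bound, apply (i) at $p=\lceil p_*\rceil$ and, if $N^{2/q}\le n$, at $p=\lceil N^{2/q}\rceil$. If $N^{2/q}>n$, then $N^{-2/q}\le\delta_n$. ∎

### D.3 Proof of Proposition 1

Let $d=\lceil\log_2N\rceil+2\le p/2$. Let $f$ be uniform on the cube, and let $v$ be uniform on $\{\pm1\}^d$ and independent of $f$. For an odd function $\omega:\{\pm1\}^d\to\{\pm1\}$, put
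$$u=s\,\omega(v)Be_1+(0,\dots,0,v^\top)^\top .$$
This vector is centred and bounded by one. By Bessel's inequality, $\sum_{j\ne j'}|\mathbb Eu_ju_{j'}|\le p+2\sqrt{pd}\le3p$. The covariates reveal $v$ and $z=f+s\omega(v)e_1$. For $m^*=cf_1$, therefore, $\eta=c\{z_1-s\omega(v)\}$.

Draw $\omega$ uniformly among odd functions. With probability at least $1-2N/2^d\ge1/2$, neither $v$ nor $-v$ at the test point occurs in the training data. Given this event, $|z_1|\le1-s$ has probability $1-s$. On both events, $\omega(v)$ is a fair sign conditionally on the training data and $x$. So every estimator has average excess risk at least $c^2s^2(1-s)/2$. ∎
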